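# On the Achievability of Robust Max-Flow under Link Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust subgraph construction for network coding replaces each uncertain link by a bit pipe whose capacity depends on the scenario, and takes the worst-case max-flow as the throughput. We determine when codes can deliver this value. We study one source and one sink in an acyclic network of independent memoryless links, whose states are fixed, unknown, and jointly constrained by an uncertainty set. Consider any finite family of discrete channels that includes link failure. We show that an assignment of pipe capacities to states is achievable in every network if and only if a single link can be coded so that, in each state, its receiver decodes a function of the input with the assigned entropy rate. For degraded families, this condition reduces to the broadcast capacity region. For lossy links with any fixed packet length, the usual assignment fails in some network as soon as two nonzero success probabilities are possible. With $n$ lossy links and packets of $n^{o(1)}$ bits, the largest ratio of worst-case max-flow to capacity is $(1+o(1))\ln n$. It remains $\Theta(\log n)$ for packets of up to $n^{1/2-\epsilon}$ bits. The converses hold for arbitrary codes of any blocklength.**

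## I. Introduction

Network coding allows a network to be designed by solving a flow problem. For a single source, coding achieves the max-flow [2], and one code can serve many link failure patterns at once [3]. If the links are noisy and their statistics are known, each link can be replaced by a bit pipe of the same capacity [4], [5].

Chang, Ho, and Effros extended this approach to uncertain loss rates [1]. They choose a subgraph in advance and allow the flow to depend on the realized scenario, on the ground that a network code finds the best routes by itself. The throughput of a subgraph is then its worst-case max-flow. They proved that the resulting design problem is coNP-hard.

In this paper, we examine the step from codes to flows. A transmitter that does not know the quality of its link cannot match its rate to that link. It can send at a rate that is certain to be decoded, which wastes capacity. Alternatively, it can let the receiver forward undecoded data, which carries the noise into the rest of the network. We ask which flow formulations remain achievable despite this conflict, and how far the formulation of [1] can be from the true capacity.

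Earlier results avoid the conflict in different ways. Dana *et al.* achieved the cut-set bound of erasure networks when the sink is told all erasure locations [6]. Lun *et al.* achieved it with a code that needs no knowledge of the loss rates, but with packets long enough that headers can be neglected [7]. This justifies the formulation of [1] for a fixed network as the packet length grows. Jafari Siavoshani *et al.* studied the header overhead when the relays are assumed to use random linear coding [8]. Avestimehr *et al.* treated deterministic networks, which have no noise to forward [9]. The closest work is that of Kosut and Kliewer [10], who proved that a compound link is equivalent to a bit pipe when its state varies independently of the rest of the network. The uncertainty sets of [1], however, couple the states of different links.

We give the following results for coupled states in acyclic networks.

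- For every finite channel family that includes link failure, we characterize the bit pipe models whose worst-case max-flow is achievable in all networks (Theorem 1). They are exactly the models obtained by removing the noise on each link separately. Thus no joint design of channel and network codes can guarantee a better model.
- The characterization is multi-letter in general. We make it explicit for degraded families and for lossy links (Corollaries 1 and 2).
- For $n$ lossy links, the worst-case max-flow is at most $\ln n+\ln\ln n+O(1)$ times the capacity (Theorem 2). The leading term is tight for packets of $n^{o(1)}$ bits, and the order is tight up to $n^{1/2-\epsilon}$ bits (Theorem 3). Three-hop networks with polyhedral uncertainty sets suffice.

Our codes combine known ideas: random mappings at the nodes [2], [9], Cover's broadcast approach to compound channels [11], and priority encoding [12], [13]. The main contribution is the converse. It uses networks in which each relay has many inputs and cannot tell which one matters. Related networks separate coding from routing [14], [15], and we build ours from a variant of the induced matching construction of Alon, Moitra, and Sudakov [16]. We then show that a relay output which says little about the noise on a link is nearly a decoded message. This idea comes from converses for the relay channel [17], [18]. We implement it with Marton's coupling [19] and an entropy comparison in the spirit of [20].

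Section II gives the model. Section III proves the characterization, and Section IV bounds the gap for lossy links. Section V gives an achievable formulation of subgraph construction, and Section VI concludes.

## II. Network Model and Problem Formulation

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a directed acyclic graph with $m$ nodes, $n$ links, a source $s$, and a sink $t$. We write $\log$ for the base-2 logarithm and $[L]=\{1,\dots,L\}$.

A *channel family* $\{P_\theta\}_{\theta\in\Theta}$ is a set of distinct discrete memoryless channels with common finite alphabets $\mathcal X$ and $\mathcal Y$. The capacity of $P_\theta$ is $c_\theta$. We always assume that $\Theta$ contains a *failed* state $0$, in which the output is constant.

A *network* consists of $\mathcal G$ together with the following data:

- A subgraph $\mathbf k$. Link $l$ is used $k(l)$ times per time slot.
- An uncertainty set $W\subseteq\Theta^{\mathcal E}$. In scenario $\boldsymbol\theta\in W$, link $l$ is the channel $P_{\theta_l}$ at all times. The noise is independent across links.

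A code of blocklength $N$ and rate $R$ conveys a uniform message $M$ of $\lceil NR\rceil$ bits. The nodes act in topological order. Each maps everything it has received, or $M$ in the case of the source, to $\lfloor k(l)N\rfloor$ input letters on each outgoing link $l$. These maps are arbitrary, and no node is told the scenario. The nodes may share randomness that is independent of the message and the noise.

The *robust capacity* $C$ is the supremum of the rates at which the error probability tends to zero uniformly over $W$. If $W$ is finite, the shared randomness can be fixed by averaging.

A *link model* is a function $\phi:\Theta\to[0,\infty)$ with $\phi(0)=0$. Its robust max-flow is

$$
F_\phi=\inf_{\boldsymbol\theta\in W}\ \min_{S:\,s\in S,\ t\notin S}\ \sum_{l\text{ leaving }S}k(l)\,\phi(\theta_l).
\tag{1}
$$

We write $F$ for the value with $\phi(\theta)=c_\theta$. The cut-set bound gives $C\le F$.

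Our main example is the *lossy link* with $b$-bit packets. Its state is a success probability $w\in[0,1]$. It delivers its input from $\{0,1\}^b$ with probability $w$, and otherwise outputs an erasure symbol. Here $c_w=bw$, and $F$ is the throughput in the link formulation of [1], measured in bits.

**Definition 1.** A link model $\phi$ is *safe* if $C\ge F_\phi$ for every network over the family.

**Definition 2.** A link model $\phi$ is *decodable* if for every $\epsilon>0$ there are a length $N$, a random input $X\in\mathcal X^N$, and functions $K_\theta$ of $X$ such that

$$
H(K_\theta)\ge N(\phi(\theta)-\epsilon),\qquad H(K_\theta\mid Y_\theta)\le\epsilon N\qquad\text{for all }\theta\in\Theta.
\tag{2}
$$

Here $Y_\theta$ is the output of $P_\theta$ on input $X$.

Safety concerns all networks, whereas decodability concerns a single link. The input distribution in (2) is the same for all states. The functions $K_\theta$ need not be nested or independent.

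## III. Characterization of Safe Link Models

**Theorem 1.** *For a finite channel family that contains the failed state, a link model is safe if and only if it is decodable. If $\phi$ is not decodable, then $C<F_\phi$ in some three-hop network.*

We prove sufficiency in Section III-A and necessity in Sections III-B and III-C.

### A. Achievability

Suppose that for each $N$ and each link $l$ we are given a random input block $X_l$ and functions $f_{l,1},\dots,f_{l,\Lambda}$ of it, where $\Lambda$ does not depend on $N$. Suppose also that the receiver turns its output into a pair $(j,z)$, consisting of a label and a value. Call the outcome *$h$-good* if $z=f_{l,j}(X_l)$ and the value $z$ has probability at most $2^{-Nh}$ under the distribution of $f_{l,j}(X_l)$.

**Lemma 1.** *Suppose that in scenario $\boldsymbol\theta$ the outcome on each link $l$ is $h_l(\boldsymbol\theta)$-good with probability tending to one, uniformly over $W$. Then*

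$$
C\ge h^*:=\inf_{\boldsymbol\theta\in W}\min_S\sum_{l\text{ leaving }S}h_l(\boldsymbol\theta).
$$

*Proof:* The *view* of the source is the message. The view of any other node is the list of pairs on its incoming links. For each link $l$ and each possible view of its tail, draw an independent copy of $X_l$. The tail sends the copy indexed by its view.

A message and a choice of one label per link define an *ideal run*. In this run, each link $l$ outputs its chosen label $j$ and the value of $f_{l,j}$ on its input. The sink looks for the unique message that has an ideal run producing the sink's actual view.

By acyclicity, the actual input on link $l$ is distributed as $X_l$. Hence all outcomes are good with probability $1-o(1)$, and the actual run is then an ideal run. Condition on such an actual run. The unused codewords remain independent and keep their original distributions.

Fix a wrong message and a choice of labels. Let $S$ be the set of nodes whose view in this ideal run differs from their actual view. Then $s\in S$, and confusion requires $t\notin S$. Each link leaving $S$ carries an unused codeword and must reproduce the actual pair. Exposing the nodes in topological order shows that any given cut equals $S$ with probability at most $2^{-Nh^*}$.

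The error probability is therefore at most $o(1)+2^m\Lambda^n2^{\lceil NR\rceil-Nh^*}$, which vanishes for $R<h^*$. ■

*Proof of Theorem 1 (sufficiency):* Let $\phi$ be decodable. If $c_\theta=0$, then $Y_\theta$ is independent of $X$, so (2) forces $\phi(\theta)=0$. We use a constant function for such states.

Fix $\epsilon$, and take $X$ of length $N_0$ and functions $K_\theta$ as in (2). The input block on a link $l$ with $k(l)>0$ has three parts:

1. Each input letter is repeated $\lceil\sqrt N\rceil$ times. This lets the receiver identify the state, which it uses as its label.
2. Next come $T$ independent copies of $X$. Let $K_\theta^T$ be the corresponding sequence of values of $K_\theta$.
3. For each $\theta$ with $c_\theta>0$, a Slepian–Wolf index [21] of $K_\theta^T$ follows. It has $\lceil2\epsilon N_0T\rceil$ bits and is protected by a code of rate $c_\theta/2$ for $P_\theta$.

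We can take $N_0T=(1-O(\epsilon))k(l)N$, where the constant depends only on the family. In state $\theta$, the receiver recovers $K_\theta^T$ with probability tending to one. By the law of large numbers, the outcome is $h_l$-good with $h_l=k(l)(\phi(\theta)-O(\epsilon))$, again with probability tending to one. Apply Lemma 1 and let $\epsilon\to0$. ■

### B. Test Networks

A *test graph* is a bipartite graph $(U,V,E)$ whose edges are partitioned into induced matchings $E_\tau$, $\tau\in\mathcal T$, all of the same size $r$. Let $U_\tau$ and $V_\tau$ be the vertices covered by $E_\tau$. That the matching is induced means that each $v\in V_\tau$ has exactly one neighbor in $U_\tau$. Put

$$
\delta=\frac{|U|-r}{r},\qquad \Delta=\frac{|E|}{|V|}.
$$

We need each matching to cover almost all of $U$, while the average degree on $V$ is large.

**Lemma 2.** *For every $\epsilon\in(0,1)$ there is $c>0$ such that, for all large $n_0$, some test graph has $|U|,|V|\le n_0$, $\delta\le n_0^{-c}$, and $\Delta\ge n_0^{1-\epsilon}$.*

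*Proof:* Choose an odd integer $\sigma=2q+1$ with $\sigma/16>(2\sigma)^{1-\epsilon}$. Let $d$ be the largest integer with $(2\sigma)^d\le n_0$. Put $V=\{-2q,\dots,2q\}^d$.

Let $U$ be a maximal subset of $\{-q,\dots,q\}^d$ whose pairwise squared distances exceed $d$. An integer vector of squared length at most $d$ has $\ell_1$-norm at most $d$, and there are at most $2^d\binom{2d}{d}\le8^d$ such vectors. Hence $|U|\ge(\sigma/8)^d$.

Let $\mathcal T_0$ be a largest class of vectors of equal length in $\{-q,\dots,q\}^d$. Then $|\mathcal T_0|\ge\sigma^d/(dq^2+1)$, and $\mathcal T_0$ is invariant under sign changes of the coordinates. For fixed $u\in U$ and uniform $\tau\in\mathcal T_0$, Hoeffding's inequality applied to the signs gives

$$
\Pr\big[\,|\langle u,\tau\rangle|>d/4\,\big]\le2e^{-d/(32q^4)}.
$$

Put $\delta_0=4e^{-d/(32q^4)}$ and $r=\lceil(1-\delta_0)|U|\rceil$. By Markov's inequality, at least half of the vectors $\tau\in\mathcal T_0$ admit a set $U_\tau\subseteq U$ of $r$ points with $|\langle u,\tau\rangle|\le d/4$. Let $\mathcal T$ be the set of these vectors, and let $E$ be the union of the disjoint matchings

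$$
E_\tau=\{(u,u+\tau):u\in U_\tau\}.
$$

Suppose that $u,u'\in U_\tau$ and that $(u',u+\tau)\in E$. Then $\tau+u-u'$ has the same length as $\tau$, so

$$
\|u-u'\|^2=2\langle\tau,u'-u\rangle\le d.
$$

This forces $u=u'$, so the matchings are induced. Finally, for large $d$ we have $\delta\le2\delta_0$ and

$$
\Delta=\frac{r|\mathcal T|}{|V|}\ge\frac{(\sigma/16)^d}{4(dq^2+1)}\ge n_0^{1-\epsilon}.
$$

Since $d=\Theta(\log n_0)$, the bound on $\delta$ follows. ■

Fix a test graph, a nonzero link model $\phi$ on a finite family, and a number $\lambda>0$. Let $\Theta_+=\{\theta:\phi(\theta)>0\}$, and fix a state $\theta^*\in\Theta_+$. For $\theta\in\Theta_+$ put $L_\theta=\lceil\lambda/\phi(\theta)\rceil$, and let $L=\max_\theta L_\theta$.

The *test network* has nodes $s$, $t$, the vertices of $U$, and the relays $(v,i)\in V\times[L]$. It has one scenario for each triple $(\theta,\tau,\mathcal I)$, where $\theta\in\Theta_+$, $\tau\in\mathcal T$, and $\mathcal I\subseteq[L]$ has size $L_\theta$. Table I lists the links.

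TABLE I
LINKS OF THE TEST NETWORK

| Link | $k(l)$ | State in scenario $(\theta,\tau,\mathcal I)$ |
|---|---|---|
| $s\to u$, for $u\in U$ | $L_{\theta^*}$ | $\theta^*$ |
| $u\to(v,i)$, for $uv\in E$, $i\in[L]$ | $1$ | $\theta$ |
| $(v,i)\to t$ | $1$ | $\theta$ if $v\in V_\tau$ and $i\in\mathcal I$; failed otherwise |

In each scenario, an edge $uv\in E_\tau$ supports a flow of value $\lambda$ through $u$ and the relays $(v,i)$ with $i\in\mathcal I$. These $r$ flows use disjoint links, so

$$
F_\phi\ge\lambda r.
\tag{3}
$$

An active relay has only one input from $U_\tau$. Its other inputs come from the small set $U\setminus U_\tau$, which holds little information in total. The relay does not know $\tau$, so it must serve all of its inputs. However, its outgoing link is too small to describe the noise on all of them. The next lemma makes this precise.

**Lemma 3.** *Let $R<C$ in the test network. There are a length $N$ and finite random variables $A$ and $X\in\mathcal X^N$ with the following property. For each $\theta\in\Theta_+$, let $Y_\theta$ be the output of $P_\theta$ on $X$, with noise independent of $(A,X)$. Then there is a finite random variable $Z_\theta$ such that $X-(A,Y_\theta)-Z_\theta$ is a Markov chain and*

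$$
L_\theta\,I(X;Z_\theta\mid A)\ge N\Big(\frac Rr-\delta L_{\theta^*}c_{\theta^*}\Big),
\tag{4}
$$

$$
I(Y_\theta;Z_\theta\mid A,X)\le\frac{Nc_\theta}{\Delta}.
\tag{5}
$$

*Proof:* There are finitely many scenarios. By Fano's inequality, some deterministic code has the property that, in every scenario, the mutual information between $M$ and the sink's observation is at least $NR$.

Let $O=(O_u)_{u\in U}$ be the observations of the nodes in $U$, and put $A_\tau=(O_u)_{u\notin U_\tau}$. For $e=uv$, let $X_{e,i}$ be the input on the link $u\to(v,i)$. It is a function of $O_u$. The joint law of these variables and $M$ is the same in all scenarios.

Fix $\theta$. Let $Y_{e,i}$ be the output of $u\to(v,i)$, and let $Z_{v,i}$ be the output of $(v,i)\to t$, when all these links are in state $\theta$. In scenario $(\theta,\tau,\mathcal I)$, the sink observes $\mathbf Z=(Z_{v,i})_{v\in V_\tau,\,i\in\mathcal I}$.

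Consider $e=uv\in E_\tau$. Since the matching is induced, all inputs to the relay $(v,i)$ other than $X_{e,i}$ are functions of $A_\tau$. This has two consequences:

(a) The conditional law of $(Y_{e,i},Z_{v,i})$ given $O$ depends only on $(A_\tau,X_{e,i})$.

(b) $X_{e,i}-(A_\tau,Y_{e,i})-Z_{v,i}$ is a Markov chain.

Given $O$, the variables $Z_{v,i}$ are independent of each other and of $M$. Using (a) and the capacity of the links into $U\setminus U_\tau$, we obtain

$$
\begin{aligned}
NR&\le I(M;A_\tau)+I(O;\mathbf Z\mid A_\tau)\\
&\le\delta rL_{\theta^*}c_{\theta^*}N+\sum_{e=uv\in E_\tau}\ \sum_{i\in\mathcal I}I(X_{e,i};Z_{v,i}\mid A_\tau).
\end{aligned}
\tag{6}
$$

Next, fix a relay $(v,i)$, and let $\tau(e)$ index the matching that contains $e$. The outputs $Y_{e,i}$ with $e\ni v$ are independent given $O$. Therefore, by (a) and the capacity of the relay's outgoing link,

$$
\begin{aligned}
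\sum_{e\ni v}I(Y_{e,i};Z_{v,i}\mid A_{\tau(e)},X_{e,i})
&=\sum_{e\ni v}I(Y_{e,i};Z_{v,i}\mid O)\\
&\le I\big((Y_{e,i})_{e\ni v};Z_{v,i}\mid O\big)\le Nc_\theta.
\end{aligned}
\tag{7}
$$

Now choose $e=uv\in E$ and $i\in[L]$ uniformly and independently of everything else. Set

$$
A=(e,i,A_{\tau(e)}),\qquad X=X_{e,i},\qquad Y_\theta=Y_{e,i},\qquad Z_\theta=Z_{v,i}.
$$

The law of $(A,X)$ does not depend on $\theta$, and the Markov property follows from (b). Averaging (6) over $\tau$ and $\mathcal I$ gives (4). Summing (7) over all relays and dividing by $|E|L$ gives (5). ■

### C. Converse

By (5), the variable $Z_\theta$ says little about the noise. We show that a second, independent use of the channel then reveals almost everything that $Z_\theta$ says about $X$. The parameter $w$ below is needed only in Section IV, and $w=1$ is allowed for every channel.

**Lemma 4.** *Let $w,\gamma\in(0,1]$, and let $P$ be a channel with an output letter $*$ such that $P(*\mid x)\ge1-w$ for all $x$. Let $Y$ be the output of $P$ on $X\in\mathcal X^N$, with noise independent of $(A,X)$. Suppose that $X-(A,Y)-Z$ is a Markov chain of finite random variables and that*

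$$
I(Y;Z\mid A,X)\le\gamma^2wN.
$$

*Let $Y'$ be another output of $P$ on $X$, with noise independent of $(A,X,Z)$. Then*

$$
I(X;Z\mid A,Y')\le4\gamma wN\log\frac{2|\mathcal Y|^2}{\gamma w}.
$$

*Proof:* The conclusion does not involve $Y$, so we may couple $Y$ and $Y'$ as we wish. Draw $(A,X,Z)$ first. For $i=1,\dots,N$, let $p_i$ be the law of $Y_i$ given $(A,X,Z,Y_1,\dots,Y_{i-1})$, and let $p_i'=P(\cdot\mid X_i)$. Draw $(Y_i,Y_i')$ from a maximal coupling of $p_i$ and $p_i'$. Both $(A,X,Z,Y)$ and $(A,X,Z,Y')$ then have the required laws.

Relative entropy dominates the squared Hellinger distance. Hence the chain rule gives

$$
\mathbb E\sum_{i,y}\Big(\sqrt{p_i(y)}-\sqrt{p_i'(y)}\Big)^2\le\sum_i\mathbb E\,D(p_i\|p_i')=I(Y;Z\mid A,X)\le\gamma^2wN.
$$

Each of $Y_i$ and $Y_i'$ differs from $*$ with probability at most $w$, so

$$
\mathbb E\sum_{i}\sum_{y\ne *}\Big(\sqrt{p_i(y)}+\sqrt{p_i'(y)}\Big)^2\le4wN.
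$$

Let $B=\{i:Y_i\ne Y_i'\}$. The total variation distance between $p_i$ and $p_i'$ is at most $\sum_{y\ne*}|p_i(y)-p_i'(y)|$. The Cauchy–Schwarz inequality therefore gives $\mathbb E|B|\le2\gamma wN$.

Compare the law of $B$ with the law that gives each set a probability proportional to $(\gamma w)^{|B|}$. This yields

$$
H(B)\le\mathbb E|B|\log\frac1{\gamma w}+N\log(1+\gamma w)\le2\gamma wN\log\frac2{\gamma w}.
$$

Thus $G=(B,Y_B,Y'_B)$ satisfies $H(G)\le2\gamma wN\log\big(2|\mathcal Y|^2/(\gamma w)\big)$.

Given $G$, the sequences $Y$ and $Y'$ determine each other. Conditioning on $G$ changes a mutual information by at most $H(G)$. Hence

$$
I(X;Z\mid A,Y')\le I(X;Z\mid A,Y,G)+H(G)\le I(X;Z\mid A,Y)+2H(G).
$$

The first term on the right is zero by the Markov property. ■

We also use the following consequence of the direct part of the common randomness theorem of Ahlswede and Csiszár [22, Theorem 4.1] and Fano's inequality.

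**Fact.** *Let $Z-X-Y$ be a Markov chain of finite random variables, let $(X^T,Y^T)$ consist of $T$ independent copies of $(X,Y)$, and let $\eta>0$. For all large $T$, some function $K$ of $X^T$ satisfies*

$$
H(K)\ge T\big(I(X;Z)-\eta\big),\qquad H(K\mid Y^T)\le T\big(I(X;Z\mid Y)+\eta\big).
$$

*Proof of Theorem 1 (necessity):* Suppose that $\phi\ne0$ and that $C\ge F_\phi$ in every test network. Fix $\epsilon>0$. Choose $\lambda>2$ so large that $(\lambda-2)/L_\theta\ge\phi(\theta)-\epsilon$ for all $\theta\in\Theta_+$. By Lemma 2, choose a test graph with $\delta L_{\theta^*}c_{\theta^*}\le1$ and with $\Delta$ as large as we wish.

By (3), Lemma 3 applies with $R=(\lambda-1)r$. Then apply Lemma 4 with $w=1$ and $\gamma^2=\log|\mathcal Y|/\Delta$. For large $\Delta$ and every $\theta\in\Theta_+$, we obtain

$$
I(X;Z_\theta\mid A)\ge N(\phi(\theta)-\epsilon),\qquad I(X;Z_\theta\mid A,Y'_\theta)\le\epsilon N.
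\tag{8}
$$

For each value of $A$, the variables $Z_\theta-X-Y'_\theta$ form a Markov chain.

We remove $A$ by time sharing. Concatenate independent blocks, using $\lfloor T_0\Pr[A=a]\rfloor$ blocks with the conditional law given $A=a$, for each value $a$. Mutual information adds over these blocks. For large $T_0$, the longer variables satisfy (8) without $A$ and with $2\epsilon$ in place of $\epsilon$. The law of the longer input is still the same for all $\theta$.

Apply the Fact to each $\theta\in\Theta_+$, with $\eta=\epsilon$ and a common $T$. Take $K_\theta$ constant for the other states. This gives (2) with $3\epsilon$ in place of $\epsilon$, so $\phi$ is decodable. ■

### D. Degraded Families

Let $\Theta=\{0,1,\dots,J\}$, where $P_{j-1}$ is a degraded version of $P_j$. Consider the broadcast channel with receivers $P_1,\dots,P_J$. Its capacity region $\mathcal R$ consists of the nonnegative rate vectors with

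$$
R_j\le I(Q_j;Y_j\mid Q_{j-1}),\qquad j\in[J],
\tag{9}
$$

for some single-letter Markov chain $Q_1-\dots-Q_{J-1}-X$, where $Q_0$ is constant and $Q_J=X$ [21, Ch. 5].

**Corollary 1.** *For a finite degraded family with the failed state, $\phi$ is safe if and only if some $(R_1,\dots,R_J)\in\mathcal R$ satisfies $\phi(j)\le R_1+\dots+R_j$ for all $j$.*

*Proof:* Take a broadcast code with messages $M_1,\dots,M_J$. By degradedness, $(M_1,\dots,M_j)$ can be recovered from $Y_j$ with small error probability, and hence also from $X$. Let $K_j$ be its best estimate from $X$. Fano's inequality gives (2).

Conversely, suppose that (2) holds. Apply (9) to the $N$-letter channel, with $Q_j=(K_1,\dots,K_j)$ for $j<J$. This gives a point of $\mathcal R$ with

$$
R_j\ge\frac1NH(K_j\mid K_1,\dots,K_{j-1})-\epsilon.
$$

Its partial sums are at least $\phi(j)-(J+1)\epsilon$. Since $\mathcal R$ is compact, we may let $\epsilon\to0$. Theorem 1 completes the proof. ■

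**Corollary 2.** *Fix $b$, and consider lossy links with success probabilities $0=w_0<w_1<\dots<w_J$. A nondecreasing link model is safe if and only if*

$$
\sum_{j=1}^J\frac{\phi(w_j)-\phi(w_{j-1})}{w_j}\le b.
\tag{10}
$$

*In particular, the supremum of $F/C$ over all such networks with $F>0$ is exactly*

$$
\kappa(w_1,\dots,w_J)=1+\sum_{j=1}^{J-1}\Big(1-\frac{w_j}{w_{j+1}}\Big).
\tag{11}
$$

*Proof:* Here $I(Q_j;Y_j\mid Q_{j-1})=w_jI(Q_j;X\mid Q_{j-1})$, and the terms $I(Q_j;X\mid Q_{j-1})$ sum to $H(X)\le b$. Together with time sharing, this gives the known region $\mathcal R=\{\mathbf R\ge0:\sum_jR_j/w_j\le b\}$.

Summation by parts shows that the left side of (10) increases in each $\phi(w_j)$. So (10) follows from Corollary 1. Finally, the model $\phi(w)=\alpha bw$ satisfies (10) exactly when $\alpha\le1/\kappa$. ■

For example, suppose that each link is perfect, loses half of its packets, or has failed. Then two thirds of the robust max-flow is always achievable, and no larger fraction can be guaranteed at any fixed packet length.

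## IV. Gap to Max-Flow for Lossy Links

We now allow arbitrary sets $W\subseteq[0,1]^{\mathcal E}$. Let $\Gamma(n,b)$ be the supremum of $F/C$ over acyclic networks with at most $n$ lossy links, $b$-bit packets, and $F>0$.

### A. Upper Bound

**Theorem 2.** *$\Gamma(n,b)\le\ln n+\ln\ln n+O(1)$, uniformly in $b$.*

*Proof:* Let $\eta\in(0,1)$. Choose levels $a_1<\dots<a_J$ in geometric progression with ratio $\rho>1$, where $a_1=\eta F/n$ and $a_J=F$. Put $a_0=0$ and

$$
\kappa=\sum_{j=1}^J\Big(1-\frac{a_{j-1}}{a_j}\Big)\le1+\ln\frac n\eta.
$$

Link $l$ has a layer for each $j$ with $a_j\le bk(l)$. Layer $j$ occupies a fraction $(1-a_{j-1}/a_j)/\kappa$ of the link's packets. It carries $\lceil N(a_j-a_{j-1})/(\rho\kappa)\rceil$ independent uniform bits.

At success probability $a_j/(bk(l))$, the rate of this layer is below the capacity of its packets. We use an erasure code with distinct codewords that is reliable at this success probability. The receiver accepts a layer if exactly one codeword agrees with the received packets. An accepted layer is always correct, and acceptance becomes more likely as the success probability grows.

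The receiver's label is the number of initial layers that it accepts, and its value is their content. In scenario $\mathbf w$, let $j$ be the largest index with $a_j\le bk(l)w(l)$. Then Lemma 1 applies with

$$
h_l=\frac{a_j}{\rho\kappa}\ge\frac{\min\{bk(l)w(l),F\}-a_1}{\rho^2\kappa}.
$$

On every cut, the minima sum to at least $F$. Hence $C\ge(1-\eta)F/(\rho^2\kappa)$. Let $\rho\to1$ and take $\eta=1/\ln n$. ■

### B. Lower Bound

**Theorem 3.** *Let $0\le\beta<1/2$ and $b\le n^{\beta+o(1)}$. Then*

$$
\Gamma(n,b)\ge(1-2\beta-o(1))\ln n,
$$

*even for three-hop networks with polyhedral uncertainty sets. In particular, $\Gamma(n,b)=(1+o(1))\ln n$ if $b=n^{o(1)}$.*

*Proof:* Use the test network with nonzero states $w_1<\dots<w_J=1$, model $\phi(w)=bw$, reference state $\theta^*=1$, and $\lambda=\nu b$ for a positive integer $\nu$. Then

$$
F\ge\nu br,\qquad L_{\theta^*}=\nu,\qquad L_{w_j}\le\frac{\nu+1}{w_j}.
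$$

Let $R<C$, and take $A$, $X$, and $Z_1,\dots,Z_J$ from Lemma 3. Put $I_j=I(X;Z_j\mid A)$. By (4),

$$
\frac{I_j}{w_j}\ge\frac{N}{\nu+1}\Big(\frac Rr-\delta\nu b\Big).
\tag{12}
$$

Let $\Omega\subseteq[N]$ contain each position independently with probability $w$, independently of all other variables. Write $Y'_w=(\Omega,X_\Omega)$. Suppose that $\gamma\le1$ and $\gamma^2\ge b/\Delta$. Since $c_{w_j}=bw_j$ and $|\mathcal Y|=2^b+1$, inequality (5) and Lemma 4 give

$$
I(X;Z_j\mid A,Y'_{w_j})\le\xi w_jNb,\qquad\text{where }\ \xi=4\gamma\log\frac{32}{\gamma w_1}.
\tag{13}
$$

We now compare the different states. By the chain rule,

$$
g(w):=\frac{H(X_\Omega\mid\Omega,A)}{w}=\sum_{i=1}^NH\big(X_i\,\big|\,\Omega\cap[i-1],\,X_{\Omega\cap[i-1]},\,A\big).
$$

Thus $g$ is nonincreasing and takes values in $[0,Nb]$. Define $g_j$ in the same way with $(A,Z_j)$ in place of $A$. It has the same properties, and

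$$
w\big(g(w)-g_j(w)\big)=I(Z_j;Y'_w\mid A)=I_j-I(X;Z_j\mid A,Y'_w).
$$

This quantity is at most $I_j$ at $w_{j+1}$. By (13), it is at least $I_j-\xi w_jNb$ at $w_j$. Since $g_j$ is nonincreasing, for $j<J$ we get

$$
g(w_j)-g(w_{j+1})\ge\Big(1-\frac{w_j}{w_{j+1}}\Big)\frac{I_j}{w_j}-\xi Nb.
$$

Since $g_J\ge0$, we also have $g(w_J)\ge I_J/w_J-\xi Nb$.

The left sides of these $J$ inequalities sum to $g(w_1)\le Nb$. Substitute (12), let $R\to C$, and divide by $F\ge\nu br$. With $\kappa$ as in (11), the result is

$$
\frac CF\le\delta+\Big(1+\frac1\nu\Big)\frac{1+J\xi}{\kappa}.
\tag{14}
$$

It remains to choose the parameters. Fix $\beta<\beta'<\beta''<1/2$. Lemma 2 gives a test graph with $|U|,|V|\le n^{\beta''}$, $\Delta\ge n^{\beta'}$, and $\delta\le n^{-\Omega(1)}$. Put

$$
\nu=\lceil\ln n\rceil,\qquad L=\lfloor n^{1-2\beta''}/3\rfloor,\qquad J=\lceil\ln^2n\rceil,\qquad\gamma=\sqrt{b/n^{\beta'}}.
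$$

Let the $w_j$ form a geometric progression from $w_1=\nu/L$ to $1$, so that $L_{w_1}=L$. The network has $|U|+L(|E|+|V|)\le n$ links. Moreover $J\xi\le n^{-\Omega(1)}$, and

$$
\kappa=1+(J-1)\big(1-w_1^{1/(J-1)}\big)=(1-2\beta''-o(1))\ln n.
$$

By (14), $F/C\ge(1-2\beta''-o(1))\ln n$, and $\beta''$ can be taken arbitrarily close to $\beta$.

Finally, replace $W$ by its convex hull. The min-cut is concave in $\mathbf w$, so $F$ does not change, while $C$ cannot increase. The last assertion follows from Theorem 2. ■

In each single scenario of this network, rate $F$ can be approached by coding link by link, even with one-bit packets [4]. The logarithmic loss is therefore caused by uncertainty alone.

## V. Layered Formulation

Give the network of Theorem 3 to the link formulation of [1], with link capacities $cap(l)=k(l)$. The formulation declares the demand $F$ feasible. Yet for $b=n^{o(1)}$, no subgraph supports a rate above $(1+o(1))F/\ln n$.

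An achievable formulation is obtained by splitting each link into layers. Let $W$ be a finite list of scenarios, and let $w_1<\dots<w_J$ be the nonzero success probabilities that occur in it. For given nonnegative link costs and a budget $bgt$, consider

$$
\begin{aligned}
\max_{\mathbf k_1,\dots,\mathbf k_J\ge0,\ d}\quad&d\\
s.t.\quad&\sum_jk_j(l)\le cap(l),\quad\forall l\in\mathcal E\\
&\sum_l cost(l)\sum_jk_j(l)\le bgt\\
&\text{for each }\mathbf w\in W,\text{ some }s\text{–}t\text{ flow }\mathbf h\text{ of value }d\text{ has}\\
&\qquad h(l)\le b\sum_{j:\,w_j\le w(l)}k_j(l)\,w_j,\quad\forall l\in\mathcal E.
\end{aligned}
\tag{15}
$$

This is a linear program of size polynomial in $n$ and $|W|$.

**Corollary 3.** *For an acyclic network, a finite set $W$, and any $b$, the optimum $d^*$ of (15) has the following properties.*

1. *The optimal subgraph $\mathbf k=\sum_j\mathbf k_j$ has robust capacity at least $d^*$.*
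2. *No safe link model gives a feasible subgraph a value $F_\phi$ above $d^*$.*
3. *No feasible subgraph has robust capacity above $(\ln n+\ln\ln n+O(1))\,d^*$.*

*Proof:* For the first claim, code layer $j$ of link $l$ at a rate just below $bk_j(l)w_j$, and apply Lemma 1 as in Theorem 2.

For the second, Corollary 1 gives rates with $\phi(w_j)\le R_1+\dots+R_j$ and $\sum_jR_j/w_j\le b$. For a feasible subgraph $\mathbf k$, the choice $k_j(l)=k(l)R_j/(bw_j)$ is feasible in (15) with $d=F_\phi$.

For the third, take the layers from the proof of Theorem 2. Raise the success probability for which each layer is designed to the nearest $w_j$ at or above it, and drop the layer if there is none. No flow bound decreases in any scenario of $W$. The claim now follows from $C\le F$. ■

## VI. Conclusions and Future Work

For a finite channel family with link failure, a max-flow formulation is achievable in all acyclic networks exactly when its link model is decodable. For lossy links, the usual formulation can overstate the capacity by a factor of $(1+o(1))\ln n$. A layered formulation is always achievable and is at least as good as every safe link model. Table II compares the cases.

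TABLE II
LARGEST RATIO $F/C$ IN ACYCLIC NETWORKS OF LOSSY LINKS

| Success probabilities | Packet length | Ratio |
|---|---|---|
| Known | Any | $1$ [4], [5] |
| Uncertain, in $\{0,1\}$ | Any | $1$ [3] |
| Uncertain, in $\{0,w_1,\dots,w_J\}$ | Any fixed $b$, network size unbounded | $\kappa(w_1,\dots,w_J)$ |
| Uncertain, arbitrary | $n^{o(1)}$ | $(1+o(1))\ln n$ |
| Uncertain, arbitrary | At most $n^{1/2-\epsilon}$ | $\Theta(\log n)$ |

Several questions remain open. First, we do not know a single-letter description of the decodable models for general families. Second, our test networks use complete link failures, and more models may be safe if every state has positive capacity. Third, Theorems 2 and 3 leave a constant factor undetermined for packet lengths $n^\beta$ with $0<\beta<1/2$, and they do not determine the order of the gap for longer packets. Finally, networks with cycles let some transmitters learn their link states, and it would be useful to know how much feedback is needed to remove the gap.
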